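\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\lipc}{\mathrm{Lip}_c}
\DeclareMathOperator{\FK}{FK}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The Sharp Loss in Log-Sobolev Inequalities\\ under Bounded Drift Perturbations via Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

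\begin{abstract}
The log-Sobolev inequality is a standard certificate of fast mixing for Langevin dynamics. By a theorem of Aida and Shigekawa, the stationary law keeps this inequality when a bounded \emph{gradient} field is added to the drift. Many perturbations are not gradients, for example a non-conservative force or the error of a learned score, and the available results for them need curvature or contraction assumptions. This paper determines what happens without such assumptions. The Aida--Shigekawa theorem does not extend: in the plane, smooth perturbations of arbitrarily small supremum norm can destroy the log-Sobolev inequality. However, a Poincar\'e inequality always survives, with a dimension-free constant. More generally, on the scale where the Poincar\'e inequality has order $0$ and the log-Sobolev inequality has order $1$, a bounded perturbation turns order $\alpha\in[1,2)$ into order $2\alpha-2$, and this is optimal. The perturbed semigroup also remains hypercontractive after a finite time, so for non-reversible elliptic diffusions this property does not imply a log-Sobolev inequality. The main tool is a truncation argument.
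\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability measure on $\R^d$. If $\pi$ satisfies a log-Sobolev inequality, then the Langevin dynamics with drift $-\nabla V$ is hypercontractive and converges to $\pi$ exponentially fast in relative entropy \cite{gross,bgl}. The process that one observes or simulates is often an \emph{inexact} Langevin dynamics,
\begin{equation}\label{eq:sde}
dZ_t=\bigl(-\nabla V(Z_t)+v(Z_t)\bigr)\,dt+\sqrt2\,dB_t .
\end{equation}
In statistical physics, $v$ is a force that drives the system out of equilibrium \cite{mw}. In generative modeling, it is the error of a neural network trained to approximate the score $\nabla\log\pi$ \cite{llt,wy,pmm}. In both cases the stationary law $\mu$ of \eqref{eq:sde} has, in general, no explicit density.

A basic question is which functional inequalities $\mu$ inherits from $\pi$. If $v=\nabla F$ is bounded, then $\mu\propto e^F\pi$ with $F$ Lipschitz, and $\mu$ satisfies a log-Sobolev inequality whenever $\pi$ does \cite{as}. No regularity or convexity of $V$ enters the constant. Monmarch\'e and Wang \cite{mw} carried this perturbative approach over to non-gradient fields, but only under additional structural conditions, and the other known methods also rely on the geometry of the drift (see Section~\ref{sec:related}). These works leave the following problem open.
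\begin{quote}
\emph{If $\pi$ satisfies a log-Sobolev inequality and $v$ is bounded, must $\mu$ satisfy a log-Sobolev inequality? Must it satisfy a Poincar\'e inequality?}
\end{quote}
The difficulty is that $\ell=\log(d\mu/d\pi)$ need not be Lipschitz. The stationary equation controls $\nabla\ell$ in $L^2$, while the usual perturbation argument needs an exponential moment of $|\nabla\ell|^2$.

\paragraph{Main contribution.}
We answer the first question negatively and the second affirmatively. Both answers come from one sharp statement about a scale of inequalities indexed by an order $\alpha$, in which $\alpha=0$ is the Poincar\'e inequality and $\alpha=1$ is the log-Sobolev inequality. If $\pi$ has order $\alpha\in[1,2)$ and $v$ is bounded, then $\mu$ has order $2\alpha-2$, with a constant independent of the dimension (Theorem~\ref{thm:main}). For each $\alpha\in(0,2)$, we construct a measure of order $\alpha$ in the plane for which arbitrarily small perturbations cause this full loss (Theorem~\ref{thm:example}). Hence the smallest order of $\pi$ that guarantees a Poincar\'e inequality for $\mu$ is $1$, and the smallest that guarantees a log-Sobolev inequality is $3/2$. We also show that the main dynamical consequences of the log-Sobolev inequality survive even when the inequality does not (Theorem~\ref{thm:hyper}).

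Our method resembles a step in the analysis of score-based diffusion models by Pedrotti, Maas and Mondelli \cite{pmm}. They face a similar mismatch: they control the score error in $L^2$, but need an exponential moment of its square. They clip the estimator to a region known a priori to contain the true score. They then split space at a radius of order $\sqrt{\log(1/\varepsilon)}$, where $\varepsilon$ is the target accuracy, using the $L^2$ bound inside and subgaussian tails outside. We truncate the unknown function $\ell$. To treat sets of mass $m$, we clip $\ell$ at the level that it is known a priori to exceed with probability at most $m^2$, and we insert the clipped function into the stationary equation. The loss in the functional inequality is the square of the clipping level.

\paragraph{Paper organization.}
Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:prelim} introduces the scale of inequalities. Section~\ref{sec:main} states the sharp result and explains the steps of its proof. Section~\ref{sec:hyper} treats convergence to equilibrium, and Section~\ref{sec:concl} closes the paper. Complete proofs are in the appendices.

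\section{Related work}\label{sec:related}

The log-Sobolev inequality is stable under bounded \cite{hs} and Lipschitz \cite{as} changes of the potential. For non-gradient perturbations, the closest work to ours is \cite{mw}. Its first method uses stochastic control and coupling to bound $\ell$, and then applies these two classical theorems. This requires conditions beyond the log-Sobolev inequality for $\pi$, including a form of contraction at large distances. A second line of work treats drifts that are one-sided Lipschitz and contractive at large distances, without a reference measure. It gives Poincar\'e inequalities at high diffusivity \cite{mon} and log-Sobolev inequalities \cite{wang,mw,hkr}, also for kinetic equations \cite{hkmr}. A recurring step there is that hyperboundedness implies a defective log-Sobolev inequality. For non-symmetric diffusions, this is known under a lower bound on the curvature \cite{rw}.

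Without curvature assumptions, the known results concern other properties of $\mu$. Existence of a stationary density goes back to Shigekawa \cite{shi} for bounded perturbations of the Ornstein--Uhlenbeck operator. Hino \cite{hino} studied existence and exponential decay in $L^p$ for perturbations of more general Dirichlet forms. The global $L^2$ bound on logarithmic gradients of stationary densities is due to Bogachev and R\"ockner \cite{br}. For Gaussian $\pi$ and bounded $v$, subgaussian upper tails of $\ell$ were proved in \cite{bks}. Our Lemmas~\ref{lem:apriori} and~\ref{lem:existence} are versions of these facts, and we include their short proofs. In the sampling literature, Lee, Lu and Tan \cite{llt} observed that a small $L^2(\pi)$ error does not keep $\mu$ close to $\pi$. Wibisono and Yang \cite{wy} showed that a small exponential moment of $|v|^2$ does, and \cite{pmm} obtained such a moment bound by truncation. None of these results gives a functional inequality for $\mu$.

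We use two further classical ideas. The first is the dyadic slicing of test functions \cite{bcls,bcr}. The second is the fact that the quasi-potential of a non-gradient diffusion on the circle can be flat on an interval \cite{fg}, which suggested our counterexample.

\paragraph{Recent work.}
Wasserstein contraction without global dissipativity is studied in \cite{mon26}. The preprint \cite{unif} obtains it at every temperature, together with uniform functional inequalities, under a semiconvexity assumption on the potential. Lu \cite{lu} proves log-Sobolev inequalities for boundary-driven anharmonic chains. All of these use the structure of the drift. To our knowledge, neither a Poincar\'e inequality nor a counterexample to the log-Sobolev inequality was known under the sole assumptions that $\pi$ satisfies a log-Sobolev inequality and $v$ is bounded.

\section{Preliminaries}\label{sec:prelim}

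Let $\nu$ be a probability measure on $\R^d$ with a smooth positive density. It satisfies the Poincar\'e inequality $\PI(\kappa)$, respectively the log-Sobolev inequality $\LSI(\kappa)$, if for all $g\in H^1(\nu)$
\[
\Var_\nu(g)\le\frac1\kappa\int|\nabla g|^2\,d\nu,\qquad\text{respectively}\qquad
\Ent_\nu(g^2)\le\frac2\kappa\int|\nabla g|^2\,d\nu .
\]
Both can be read off the \emph{spectral profile}
\[
\Lambda_\nu(m)=\inf\left\{\frac{\int|\nabla g|^2\,d\nu}{\int g^2\,d\nu}\;:\;g\in\lipc,\ 0<\nu(g\ne0)\le m\right\},\qquad 0<m\le\tfrac12,
\]
where $\lipc$ is the space of compactly supported Lipschitz functions. The profile is nonincreasing in $m$. Multiplying by cutoffs shows that the infimum is the same over all locally Lipschitz $g\in H^1(\nu)$.

\begin{definition}
Let $\alpha\ge0$ and $\kappa>0$. The measure $\nu$ satisfies the logarithmic Faber--Krahn inequality $\FK(\alpha,\kappa)$ if
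\[
\Lambda_\nu(m)\ge\kappa\log^\alpha(1/m)\qquad\text{for all }0<m\le\tfrac12 .
\]
We say that $\nu$ \emph{has order $\alpha$} if this holds for some $\kappa>0$.
\end{definition}

The model example is a density behaving like $e^{-|x|^p}$ with $p\ge1$, which has order $2-2/p$. The next lemma is standard \cite{bcls,bcr}, and its proof is recalled in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:dict}
There is an absolute constant $c>0$ such that
\[
\FK(0,\kappa)\Rightarrow\PI(\kappa)\Rightarrow\FK(0,\kappa/2),\qquad
\LSI(\kappa)\Rightarrow\FK(1,\kappa/2)\Rightarrow\LSI(c\kappa).
\]
\end{lemma}

\paragraph{Notation.}
A measure and its Lebesgue density are denoted by the same letter. The space $H^1(\nu)$ consists of the $g\in H^1_{\rm loc}$ with $g,|\nabla g|\in L^2(\nu)$, and $C_c^\infty$ is dense in it. We write $\Ent_\nu(h)=\int h\log h\,d\nu-\int h\,d\nu\,\log\int h\,d\nu$ and $\jp{x}=\sqrt{1+|x|^2}$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The same holds for the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$.

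\section{Sharp functional inequalities for the stationary law via truncation}\label{sec:main}

\paragraph{Assumptions.}
We consider \eqref{eq:sde} under the following conditions.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{a1} $V$ and $v$ are smooth, and $|v(x)|\le M$ for all $x\in\R^d$.
\item\label{a2} $\pi\propto e^{-V}$ satisfies $\FK(\alpha,\kappa)$.
\end{enumerate}
Smoothness is used only qualitatively, and no derivative of $V$ or $v$ appears in our bounds. If $\alpha>0$, the process \eqref{eq:sde} does not explode and has a unique stationary law $\mu$, whose density is smooth and positive (Lemma~\ref{lem:existence}).

\paragraph{What the stationary law inherits.}
Our first result is the positive one.

\begin{theorem}\label{thm:main}
Let \ref{a1}--\ref{a2} hold with $1\le\alpha<2$. Then $\mu$ satisfies $\FK(2\alpha-2,\kappa')$ with
\begin{equation}\label{eq:kprime}
\kappa'=\kappa\exp\Bigl(-C\bigl(1+(M^2/\kappa)^{1/\alpha}\bigr)\Bigr).
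\end{equation}
In particular, with an absolute constant $C$:
\begin{enumerate}[(i)]
\item if $\pi$ satisfies $\LSI(\kappa)$, then $\mu$ satisfies $\PI\bigl(\kappa e^{-C(1+M^2/\kappa)}\bigr)$;
\item if $\pi$ satisfies $\FK(3/2,\kappa)$, then $\mu$ satisfies $\LSI\bigl(\kappa e^{-C(1+(M^2/\kappa)^{2/3})}\bigr)$.
\end{enumerate}
\end{theorem}

The size $M$ of the perturbation affects the constant but not the order. The exponential dependence in (i) is necessary even for gradient fields. Indeed, if $\pi$ is the standard Gaussian on $\R$ and $v(x)=M\tanh(Mx)$, then $\mu$ is the equal mixture of $\mathcal N(\pm M,1)$, whose spectral gap is exponentially small in $M^2$.

The order $\alpha$ enters twice. It gives a rate $\log^\alpha(1/m)$ of escape from sets of mass $m$. It also confines $|\ell|$ to values of order $\log^{1-\alpha/2}(1/m)$ outside an exceptional set of smaller mass. Dividing the first quantity by the square of the second gives the exponent $2\alpha-2$. Our second result shows that this loss occurs, however small the perturbation is.

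\begin{theorem}\label{thm:example}
For every $\alpha\in(0,2)$ there is a smooth positive probability density $\pi$ on $\R^2$, of order $\alpha$, with the following property. For every $\varepsilon\in(0,1]$ there is a smooth field $v$ with $|v|\le\varepsilon$ whose stationary law satisfies $\mu\le2\pi$ and
\begin{equation}\label{eq:upper}
\Lambda_\mu(m)\le C\varepsilon^{-2}\log^{2\alpha-2}(1/m)\qquad\text{for all sufficiently small }m .
\end{equation}
In particular, $\mu$ satisfies no log-Sobolev inequality if $\alpha<3/2$, and no Poincar\'e inequality if $\alpha<1$.
\end{theorem}

For $\alpha=1$, the measure $\pi$ satisfies a log-Sobolev inequality while $\Lambda_\mu$ is bounded. Thus $\mu$ has no positive order at all. Taking products with a Gaussian gives the same conclusion in every dimension $d\ge2$. In dimension one every field is a gradient, so \cite{as} applies.

Boundedness of $v$ is also essential in Theorem~\ref{thm:main}. It cannot be replaced by the exponential moment condition that controls the bias in \cite{wy,pmm}.

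\begin{proposition}\label{prop:mgf}
Let $\pi$ be the measure of Theorem~\ref{thm:example} for $\alpha=1$. For all $\beta,\delta>0$ there is a smooth field $v$ with $\log\int e^{\beta|v|^2}d\pi\le\delta$ such that \eqref{eq:sde} does not explode and has a unique stationary law, and this law satisfies no Poincar\'e inequality.
\end{proposition}

\subsection{Proof ideas}\label{sec:ideas}

Dilating space by $\sqrt\kappa$ replaces $(\kappa,M)$ by $(1,M/\sqrt\kappa)$, and we may always enlarge $M$. In the next three statements we therefore assume \ref{a1}--\ref{a2} with
\begin{equation}\label{eq:norm}
1\le\alpha<2,\qquad\kappa=1,\qquad M\ge1,\qquad\text{and we set}\quad\Gamma=M^{2/\alpha}.
\end{equation}
With $\ell=\log(d\mu/d\pi)$, stationarity takes the form
\begin{equation}\label{eq:stat}
\int(\nabla\ell-v)\cdot\nabla\varphi\,d\mu=0\qquad\text{for all }\varphi\in H^1(\pi).
\end{equation}

\paragraph{Confining the density ratio.}
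Testing \eqref{eq:stat} with functions of $\ell$ shows that the conditional mean of $|\nabla\ell|^2$ given $\ell$ is at most $M^2$. Hence $\ell$ obeys the same tail bounds as an $M$-Lipschitz function.

\begin{lemma}\label{lem:apriori}
For every Borel function $\chi\ge0$ and $\nu\in\{\pi,\mu\}$,
\begin{equation}\label{eq:cond}
\int\chi(\ell)|\nabla\ell|^2\,d\nu\le M^2\int\chi(\ell)\,d\nu .
\end{equation}
Moreover, there is $C_0\ge1$, depending only on $\alpha$, such that
\begin{equation}\label{eq:tails}
\int e^{3|\ell|}\,d\pi\le e^{C_0\Gamma},\qquad
\pi\bigl(|\ell|>C_0MD^{1-\alpha/2}\bigr)\le e^{-D}\quad\text{for all }D\ge\Gamma .
\end{equation}
\end{lemma}

\paragraph{Truncating the density ratio.}
To transfer an inequality from $\pi$ to $\mu$, one applies it to $ge^{\ell/2}$. This produces the term $\int g^2|\nabla\ell|^2d\mu$, which \eqref{eq:cond} does not control, since $g$ may concentrate where $\nabla\ell$ is large. We test \eqref{eq:stat} with $g^2$ times a clipped version of $\ell$.

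\begin{lemma}\label{lem:trunc}
For all $g\in\lipc$ and $N\ge1$,
\[
\int_{\{|\ell|<2N\}}g^2|\nabla\ell|^2\,d\mu\le80N^2\int|\nabla g|^2\,d\mu+16M^2\left(\int g^2\,d\mu+\|g\|_\infty^2\,\mu(|\ell|>N)\right).
\]
\end{lemma}

It matters that $N^2$ multiplies only the energy of $g$. On small sets, the term $M^2\int g^2d\mu$ can then be absorbed by the Faber--Krahn inequality for $\pi$. Choosing $N$ according to \eqref{eq:tails} gives the following.

\begin{proposition}\label{prop:small}
Let $D\ge D_0:=600\,C_0\Gamma$. If $g\in\lipc$ and $\mu(g\ne0)\le e^{-D}$, then
\[
\int g^2\,d\mu\le CM^2D^{2-2\alpha}\int|\nabla g|^2\,d\mu+3e^{-2D}\|g\|_\infty^2 .
\]
\end{proposition}

To remove the last term, we cut $g$ into dyadic slices and use a different clipping level for each slice. Slices with support of mass larger than $e^{-D_0}$ are handled by the Poincar\'e inequality for $\pi$. Appendix~\ref{app:main} contains these arguments.

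\paragraph{Building the counterexample (Theorem~\ref{thm:example}).}
We choose a potential on $\R^2$ with a sharp ridge along the $x$-axis. Near the ridge,
\[
\pi(x,y)=\rho(x)\cosh^2(a(x)y),\qquad a(x)=\jp x^{p-1},\qquad\alpha=2-2/p .
\]
A particle leaves the ridge in the $y$-direction at rate $a(x)^2$. This allows $\pi$ to have order $\alpha$ even though $\rho$ is constant on long intervals. We then prescribe
\[
\frac{d\mu}{d\pi}=1+\tanh(\varepsilon x)\tanh(a(x)y).
\]
The jump of this ratio across the ridge drives a current over it. The current can be returned through regions of much higher density by a field of size $O(\varepsilon)$. On the downhill side of the ridge, $\mu$ is constant up to a factor $2$ on a strip of width $\varepsilon x/a(x)\asymp\varepsilon x^{2-p}$. Test functions supported in this strip give \eqref{eq:upper}. The details are in Appendix~\ref{app:example}.

\section{Convergence to equilibrium in relative entropy}\label{sec:hyper}

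Theorem~\ref{thm:example} rules out the usual proof of exponential convergence of \eqref{eq:sde} in relative entropy. The convergence holds nonetheless. As in \cite{pmm}, we keep the drift error from accumulating by comparing the exact and inexact processes only over a fixed time, here $2/\kappa$. Over longer times we use the Poincar\'e inequality of Theorem~\ref{thm:main}. Let $P_t$ be the semigroup of \eqref{eq:sde}.

\begin{theorem}\label{thm:hyper}
Let \ref{a1} hold and let $\pi$ satisfy $\LSI(\kappa)$. There is an absolute constant $C$ such that, for $T=\kappa^{-1}e^{C(1+M^2/\kappa)}$,
\[
\|P_Tg\|_{L^4(\mu)}\le\|g\|_{L^2(\mu)}\qquad\text{for all }g\in L^2(\mu).
\]
Moreover, for every probability measure $\nu$ and every $t\ge0$,
\[
\kl{\nu P_t}{\mu}\le2^{-\lfloor t/T\rfloor}\,\kl{\nu}{\mu}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hyper}.

\subsection{Comparison with previous results}
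\begin{enumerate}
\item The estimate of \cite{wy} used in \cite{pmm} bounds $\kl{\nu P_t}{\pi}$ by a decaying term plus a bias that does not decay. For bounded errors of any size, Theorem~\ref{thm:hyper} gives convergence to the actual limit of the process, at a dimension-free rate.
\item The results of \cite{mon,wang,mw,hkr} need contraction at large distances. Theorems~\ref{thm:main} and~\ref{thm:hyper} depend on $V$ only through a functional inequality for $\pi$.
\item Boundedness of $P_T$ from $L^2(\mu)$ to $L^4(\mu)$ implies a defective log-Sobolev inequality if the diffusion is symmetric \cite{bgl}, or if its curvature is bounded below \cite{rw}. A defective log-Sobolev inequality forces $\Lambda_\mu(m)\to\infty$ as $m\to0$. Theorems~\ref{thm:example} and~\ref{thm:hyper} therefore show that the implication fails without these hypotheses, even for a smooth diffusion in the plane with additive non-degenerate noise. In our example, the Hessian of $V$ is unbounded below along the ridge.
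\end{enumerate}

\section{Concluding remarks}\label{sec:concl}

Under a bounded perturbation of the drift, \emph{(i)} the log-Sobolev inequality can be lost, \emph{(ii)} it always leaves a dimension-free Poincar\'e inequality, \emph{(iii)} order $\alpha\in[1,2)$ becomes exactly order $2\alpha-2$ in the worst case, and \emph{(iv)} hypercontractivity and exponential decay of entropy persist. For $\alpha>2$ no order is lost, because the increments $\delta_k$ in the proof of Lemma~\ref{lem:apriori} are summable and $\ell$ is bounded. We have not determined the exact loss at $\alpha=2$, nor the best constant $C$ in \eqref{eq:kprime}.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

For $g\ge0$ and $k\in\mathbb Z$, define the slice $g_k=(g-2^k)_+\wedge2^k$. It vanishes outside $\{g>2^k\}$ and equals $2^k$ on $\{g>2^{k+1}\}$. Moreover, $\sum_k|\nabla g_k|^2=|\nabla g|^2$ almost everywhere.

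\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Applying $\FK(0,\kappa)$ to the positive and negative parts of $g$ minus its median gives $\PI(\kappa)$. If $\nu(g\neq0)\le m\le\frac12$, then $\Var_\nu(g)\ge\frac12\int g^2d\nu$ by Cauchy--Schwarz, and $\Ent_\nu(g^2)\ge\log(1/m)\int g^2d\nu$ by Jensen's inequality. This proves the second and third implications.

For the last one, assume $\FK(1,\kappa/2)$. Let $g\ge0$ with $\int g^2d\nu=1$, and put $m_k=\nu(g>2^k)\le4^{-k}$. For $k\ge1$ we have $\frac\kappa2k\log4\cdot4^km_{k+1}\le\int|\nabla g_k|^2d\nu$. Hence
\[
\int g^2\log g^2\,d\nu\le\log16+\sum_{k\ge1}4^{k+2}(k+2)\log4\cdot m_{k+1}\le\log16+\frac{96}{\kappa}\int|\nabla g|^2\,d\nu .
\]
By Rothaus' lemma \cite[Prop.~5.1.3]{bgl}, this defective inequality and $\PI(\frac\kappa2\log2)$ give $\LSI(c\kappa)$.
\end{proof}

We use two standard facts about diffusions with smooth drift and additive non-degenerate noise.
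\begin{enumerate}[label={(F\arabic*)}]
\item\label{f1} The exact dynamics ($v=0$) does not explode. Indeed, $\pi$ is finite, so its Dirichlet form is recurrent and hence conservative \cite[Sec.~1.6]{fot}. By Girsanov's theorem, \eqref{eq:sde} does not explode when $v$ is bounded. Since transition laws are absolutely continuous, non-explosion from almost every point implies non-explosion from every point.
\item\label{f2} If \eqref{eq:sde} does not explode, then a smooth probability density $\mu$ with $\nabla\cdot(\mu(-\nabla V+v)-\nabla\mu)=0$ is stationary, by Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ek}. It is the only stationary law, since the process is irreducible and strong Feller.
\end{enumerate}

\begin{lemma}\label{lem:existence}
Let \ref{a1}--\ref{a2} hold with $\alpha>0$. Then \eqref{eq:sde} has a unique stationary law $\mu=f\pi$. The function $f$ is smooth, positive and in $H^1(\pi)$, and \eqref{eq:stat} holds.
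\end{lemma}

\begin{proof}
For large $R$, apply \ref{a2} to $g$ times a $1$-Lipschitz cutoff that vanishes on $\{|x|\le R\}$. This gives
\[
\int_{|x|>R+1}g^2\,d\pi\le\frac{2\|g\|^2_{H^1(\pi)}}{\Lambda_\pi(\pi(|x|>R))}.
\]
The denominator tends to infinity with $R$. By Rellich's theorem, $H^1(\pi)$ therefore embeds compactly in $L^2(\pi)$. So there is a compact operator $K$ on $H^1(\pi)$ with
\[
\langle(I-K)f,\varphi\rangle_{H^1(\pi)}=\int(\nabla f-fv)\cdot\nabla\varphi\,d\pi .
\]
The range of $I-K$ is orthogonal to the constants. By the Fredholm alternative, $(I-K)f=0$ for some $f\ne0$. This $f$ is smooth by elliptic regularity, and after a change of sign $\pi(f>0)>0$.

For $\eta>0$, testing with $\varphi=1/(f_++\eta)$ and using Cauchy--Schwarz gives $\int|\nabla\log(f_++\eta)|^2d\pi\le M^2$. By the Poincar\'e inequality for $\pi$, the variance of $\log(f_++\eta)$ stays bounded as $\eta\to0$. This forces $\pi(f\le0)=0$, and Harnack's inequality gives $f>0$ everywhere. Normalize $f$ so that $\int f\,d\pi=1$. Then $(I-K)f=0$ is \eqref{eq:stat}, and \ref{f1}--\ref{f2} finish the proof.
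\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work under the normalization \eqref{eq:norm}.

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
First let $\chi\ge0$ be bounded with compact support, and let $\Psi$ be a primitive of $\chi$. Then $\Psi(\ell)$ is a Lipschitz function of $f=e^\ell$, so it lies in $H^1(\pi)$. By \eqref{eq:stat},
\[
\int\chi(\ell)|\nabla\ell|^2\,d\mu=\int\chi(\ell)\,v\cdot\nabla\ell\,d\mu,
\]
and both sides are finite. Cauchy--Schwarz gives \eqref{eq:cond} for $\mu$, and monotone convergence extends it to all $\chi\ge0$. Replacing $\chi(s)$ by $\chi(s)e^{-s}$ gives it for $\pi$.

Let $t_0$ be a median of $\ell$ under $\pi$, and set
\[
t_{k+1}=t_k+\delta_k,\qquad\delta_k=\sqrt2\,M\bigl((k+1)\log2\bigr)^{-\alpha/2}.
\]
We claim that $\pi(\ell>t_k)\le2^{-k-1}$ for all $k\ge0$. This holds for $k=0$. If it holds for $k$, apply \ref{a2} to $g=(\ell-t_k)_+\wedge\delta_k$ and use \eqref{eq:cond}:
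\[
\bigl((k+1)\log2\bigr)^\alpha\delta_k^2\,\pi(\ell>t_{k+1})\le\int|\nabla g|^2\,d\pi\le M^22^{-k-1}.
\]
This is the claim for $k+1$. The same argument applies to $-\ell$. Since $\alpha<2$, summing the $\delta_k$ gives
\begin{equation}\label{eq:median}
\pi\bigl(|\ell-t_0|>CMk^{1-\alpha/2}\bigr)\le2^{-k},\qquad k\ge0 .
\end{equation}
By Young's inequality, $3CM(k+1)^{1-\alpha/2}\le(k+1)/2+C'\Gamma$. Therefore
\[
\int e^{3|\ell-t_0|}\,d\pi\le\sum_{k\ge0}2^{-k}e^{(k+1)/2+C'\Gamma}\le e^{C\Gamma}.
\]
Since $\int e^\ell d\pi=1$, we have $e^{-t_0}=\int e^{\ell-t_0}d\pi\in[\frac12,e^{C\Gamma}]$. So $|t_0|\le C\Gamma$, and the first bound in \eqref{eq:tails} follows. For $D\ge\Gamma$ we have $\Gamma=M\Gamma^{1-\alpha/2}\le MD^{1-\alpha/2}$. The second bound thus follows from \eqref{eq:median} with $k=\lceil D/\log2\rceil$.
\end{proof}

By \eqref{eq:tails} and Cauchy--Schwarz, every Borel set $A$ satisfies
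\begin{equation}\label{eq:compare}
\mu(A)^2\le e^{C_0\Gamma}\pi(A),\qquad\pi(A)^2\le e^{C_0\Gamma}\mu(A).
\end{equation}
In the next two proofs we write
\[
S=\{|\ell|<2N\},\quad G^2=\int|\nabla g|^2\,d\mu,\quad Y^2=\int g^2\,d\mu,\quad\tau^2=\|g\|_\infty^2\,\mu(|\ell|>N).
\]

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\tilde\ell=\max(-2N,\min(\ell,2N))$ be the clipped function. Put $w=\nabla\ell-v$ and $X^2=\int_Sg^2|w|^2d\mu$, which is finite because $g$ has compact support. The function $\varphi=g^2\tilde\ell$ lies in $\lipc$, and almost everywhere
\[
\nabla\varphi=g^2\one_S\,(w+v)+2\tilde\ell\,g\nabla g .
\]
Hence \eqref{eq:stat} gives
\[
X^2=-\int_Sg^2\,w\cdot v\,d\mu-2\int\tilde\ell\,g\,w\cdot\nabla g\,d\mu .
\]
By \eqref{eq:cond}, $\int_{S^c}|w|^2d\mu\le4M^2\mu(S^c)$, so $\int_{S^c}g^2|w|^2d\mu\le4M^2\tau^2$. We split the last integral over $S$ and $S^c$ and use $|\tilde\ell|\le2N$:
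\begin{align*}
X^2&\le MXY+4NG\,(X+2M\tau)\\
&\le\bigl(\tfrac14X^2+M^2Y^2\bigr)+\bigl(\tfrac14X^2+16N^2G^2\bigr)+\bigl(4N^2G^2+4M^2\tau^2\bigr).
\end{align*}
Thus $X^2\le40N^2G^2+2M^2Y^2+8M^2\tau^2$. The lemma follows from $\int_Sg^2|\nabla\ell|^2d\mu\le2X^2+2M^2Y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take $N=C_0M(5D)^{1-\alpha/2}\ge1$. From \eqref{eq:tails}, \eqref{eq:compare} and $C_0\Gamma\le D/2$ we get
\[
\mu(|\ell|>N)\le e^{-2D},\qquad\pi(g\ne0)\le e^{-D/4}\le\tfrac12 .
\]
Let $\chi\colon\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-N,N]$ and to $0$ outside $(-2N,2N)$. Put $h=g\,e^{\ell/2}\chi(\ell)\in\lipc$. Then
\[
\int h^2\,d\pi\ge Y^2-\tau^2,\qquad|\nabla h|\le e^{\ell/2}\bigl(|\nabla g|+\tfrac32\one_S|g||\nabla\ell|\bigr).
\]
Let $\lambda=(D/4)^\alpha$. By \ref{a2} and Lemma~\ref{lem:trunc},
\[
\lambda(Y^2-\tau^2)\le\int|\nabla h|^2\,d\pi\le2G^2+\frac92\int_Sg^2|\nabla\ell|^2\,d\mu\le362N^2G^2+72M^2(Y^2+\tau^2).
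\]
Since $\lambda\ge(150\Gamma)^\alpha\ge144M^2$, the last term is at most $\frac\lambda2(Y^2+\tau^2)$. Rearranging gives $Y^2\le724N^2\lambda^{-1}G^2+3\tau^2$. Finally, $N^2\lambda^{-1}\le CM^2D^{2-2\alpha}$.
\end{proof}

The next lemma handles sets that are not small.

\begin{lemma}\label{lem:bulk}
Let $g\in\lipc$ satisfy $0\le g\le1$, $\mu(g=0)\ge\frac12$ and $\mu(g=1)\ge\frac18e^{-D_0}$. Then $\int|\nabla g|^2d\mu\ge e^{-C\Gamma}$.
\end{lemma}

\begin{proof}
By \eqref{eq:compare}, the sets $\{g=0\}$ and $\{g=1\}$ both have $\pi$-measure at least $q=\frac1{64}e^{-C_0\Gamma-2D_0}\ge e^{-C\Gamma}$. By \eqref{eq:tails} and Markov's inequality, $\pi(\ell<-N)\le e^{C_0\Gamma-N}$ for $N>0$. Since $M^2=\Gamma^\alpha\le e^{2\Gamma}$, we can choose $0<N\le C\Gamma$ such that
\[
6M^2\,\pi(\ell<-N)\le q^2/4 .
\]
Let $\chi\colon\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-N,\infty)$ and to $0$ on $(-\infty,-N-1]$, and put $h=g\chi(\ell)$. Then $\pi(h=0)\ge q$ and $\pi(h=1)\ge q/2$, so $\Var_\pi(h)\ge q^2/2$.

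By Lemma~\ref{lem:dict} and $\log^\alpha2\ge\frac13$, the measure $\pi$ satisfies $\PI(\frac13)$. Also $\pi\le e^{N+1}\mu$ wherever $\chi(\ell)\ne0$. Together with \eqref{eq:cond}, this gives
\[
\frac{q^2}2\le3\int|\nabla h|^2\,d\pi\le6e^{N+1}\int|\nabla g|^2\,d\mu+6M^2\,\pi(\ell<-N).
\]
Hence $\int|\nabla g|^2d\mu\ge\frac1{24}q^2e^{-N-1}\ge e^{-C\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in\lipc$ with $\mu(g\ne0)\le m\le\frac12$. Replacing $g$ by $|g|$, we assume $g\ge0$. Let $g_k$ be its slices, and put $m_k=\mu(g>2^k)\le m$. We claim that, for all $k\in\mathbb Z$,
\begin{equation}\label{eq:slice}
4^km_{k+1}\le R\int|\nabla g_k|^2\,d\mu+\tfrac18\,4^km_k,\qquad R=e^{C\Gamma}\log^{2-2\alpha}(1/m).
\end{equation}
This is trivial if $m_{k+1}\le m_k/8$, so assume $m_{k+1}>m_k/8$.

If $m_k\le e^{-D_0}$, apply Proposition~\ref{prop:small} to $g_k$ with $D=\log(1/m_k)$. We have $\int g_k^2d\mu\ge4^km_{k+1}$ and $3e^{-2D}\|g_k\|_\infty^2\le\frac184^km_k$. Since $\alpha\ge1$, we also have $D^{2-2\alpha}\le\log^{2-2\alpha}(1/m)$. As $M^2\le e^{2\Gamma}$, this gives \eqref{eq:slice}.

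If $m_k>e^{-D_0}$, Lemma~\ref{lem:bulk} applies to $2^{-k}g_k$ and gives $4^k\le e^{C\Gamma}\int|\nabla g_k|^2d\mu$. In this case $\log(1/m)<D_0$, so $\log^{2\alpha-2}(1/m)\le D_0^2\le e^{C\Gamma}$. Again \eqref{eq:slice} follows.

The sum $\Sigma=\sum_k4^km_k$ is finite because $g$ is bounded. Summing \eqref{eq:slice} over $k$ gives $\frac14\Sigma\le R\int|\nabla g|^2d\mu+\frac18\Sigma$. Therefore
\[
\int g^2\,d\mu\le4\Sigma\le32R\int|\nabla g|^2\,d\mu .
\]
This is $\FK(2\alpha-2,e^{-C\Gamma})$. Undoing the normalization \eqref{eq:norm} gives \eqref{eq:kprime}. Statements (i) and (ii) are the cases $\alpha=1$ and $\alpha=3/2$, combined with Lemma~\ref{lem:dict}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:example} and Proposition~\ref{prop:mgf}}\label{app:example}

Fix $\alpha\in(0,2)$ and let $p=2/(2-\alpha)>1$, so that $p\alpha=2p-2$. For $z=(x,y)\in\R^2$, put
\[
a=a(x)=\jp x^{p-1},\qquad r=|y|/\jp x .
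\]
Then $a|y|=r\jp x^p$ and $\jp z^2=\jp x^2(1+r^2)$. Let $\zeta\colon\R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection*{The target measure}

Let $u$ be a smooth even function, nondecreasing on $[0,\infty)$, with $u=5^p$ on $[0,2]$ and $u(4x)=4^pu(x)$ for $x\ge1$. It is constant on each interval $[4^n,2\cdot4^n]$, $n\ge0$, and
\begin{equation}\label{eq:u}
\jp x^p\le u(x)\le5^p\jp x^p,\qquad|u'(x)|\lesssim\jp x^{p-1},\qquad|u''(x)|\lesssim\jp x^{p-2}.
\end{equation}
Define
\begin{align*}
V_1&=7\jp x^p+7\zeta(r)\bigl(u(x)-\jp x^p\bigr)-2\log\bigl(2\cosh(ay)\bigr),\\
V&=\zeta(r-1)\,V_1+\bigl(1-\zeta(r-1)\bigr)\jp z^p .
\end{align*}
The function $V$ is smooth, because the cutoffs are constant near $r=0$. On $\{r\le3\}$ we have $V_1\ge(7-2r)\jp x^p-2\log2$. It follows that $c\jp z^p-C\le V\le C\jp z^p$ on $\R^2$. Let $\pi=e^{-V}/\mathcal Z$, where $\mathcal Z=\int e^{-V}$. Then
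\begin{equation}\label{eq:ridge}
\pi(x,y)=\rho(x)\cosh^2(ay)\quad\text{on }\{r\le1\},\qquad\rho=4e^{-7u}/\mathcal Z .
\end{equation}

\begin{lemma}\label{lem:Q}
The function $Q=\frac14|\nabla V|^2-\frac12\Delta V$ satisfies $Q\ge c\jp z^{2p-2}-C$.
\end{lemma}

\begin{proof}
It is enough to consider large $|z|$. On $\{r\le3\}$ we have $\jp x\asymp\jp z$.

On $\{r\le1\}$ we have $V=7u-2\log(2\cosh(ay))$. Hence
\begin{align*}
\tfrac14(\partial_yV)^2-\tfrac12\partial_y^2V&=a^2\tanh^2(ay)+\frac{a^2}{\cosh^2(ay)}=a^2,\\
\partial_x^2V&=7u''-2a''y\tanh(ay)-\frac{2(a'y)^2}{\cosh^2(ay)}\le C\jp x^{p-2}.
\end{align*}
So $Q\ge\jp x^{2p-2}-C\jp x^{p-2}$ there, which suffices.

On $\{1\le r\le3\}$, the derivatives of $r$ of order $k$ are $O(\jp x^{-k})$. In this region $2\log(2\cosh(ay))=2r\jp x^p$ up to an error that decays, with its derivatives, faster than any power of $\jp x$. By \eqref{eq:u}, it follows that $|\Delta V|\lesssim\jp z^{p-2}$ on all of $\{r\ge1\}$. It remains to show that $|\nabla V|\ge c\jp z^{p-1}$ there.

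On $\{1\le r\le2\}$ we have $V=V_1$. Since $\zeta'\le0$ and $u\ge\jp x^p$, both terms of $\partial_yV$ have the same sign. Thus $|\partial_yV|\ge2a\tanh(a|y|)\ge a$.

On $\{2\le r\le3\}$ we have $V=\jp x^pF(r)$ up to the same negligible error, where
\[
F(r)=\zeta(r-1)(7-2r)+\bigl(1-\zeta(r-1)\bigr)(1+r^2)^{p/2}\ge1 .
\]
The vector field $\partial_x+xy\jp x^{-2}\partial_y$ is bounded in this region and annihilates $r$. Applied to $\jp x^pF(r)$, it gives $px\jp x^{p-2}F(r)$, which proves the bound.

On $\{r\ge3\}$ we have $V=\jp z^p$, and the bound is immediate.
\end{proof}

\begin{lemma}\label{lem:order}
The measure $\pi$ has order $\alpha$.
\end{lemma}

\begin{proof}
Let $g\in\lipc$ and $h=g\sqrt\pi$. Integration by parts gives $\int|\nabla g|^2d\pi=\int(|\nabla h|^2+Qh^2)\,dz$. By Lemma~\ref{lem:Q},
\begin{equation}\label{eq:ground}
\int\bigl(|\nabla h|^2+\jp z^{2p-2}h^2\bigr)\,dz\lesssim\int\bigl(|\nabla g|^2+g^2\bigr)\,d\pi .
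\end{equation}
Together with Rellich's theorem, this shows that $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Only constants have zero energy, so $\pi$ satisfies a Poincar\'e inequality and $\Lambda_\pi(\frac12)>0$. It therefore suffices to bound $\Lambda_\pi(m)$ for small $m$.

Suppose that $\pi(g\ne0)\le m$. Let $R=c\log^{1/p}(1/m)\ge1$, with $c$ small enough that the density of $\pi$ is at least $\sqrt m$ on $\{|z|\le2R\}$. Then $\{h\neq0\}\cap\{|z|\le2R\}$ has Lebesgue measure at most $\sqrt m$. The Euclidean Faber--Krahn inequality in the plane states that $\int\psi^2\lesssim|\{\psi\ne0\}|\int|\nabla\psi|^2$. Applied to $\psi=h\,\zeta(|z|/R)$, it gives
\[
\int_{|z|\le R}h^2\,dz\lesssim\sqrt m\int\bigl(|\nabla h|^2+h^2\bigr)\,dz .
\]
Also $\int_{|z|>R}h^2\,dz\le R^{2-2p}\int\jp z^{2p-2}h^2\,dz$. Both $\sqrt m$ and $R^{2-2p}$ are $O(\log^{-\alpha}(1/m))$. By \eqref{eq:ground},
\[
\log^\alpha(1/m)\int g^2\,d\pi\lesssim\int\bigl(|\nabla g|^2+g^2\bigr)\,d\pi .
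\]
For small $m$, the last term is absorbed into the left-hand side.
\end{proof}

\subsection*{The perturbation}

Let $\varepsilon\in(0,1]$. We take $\omega(x)=1$ for Theorem~\ref{thm:example} and $\omega(x)=1+\log\jp x$ for Proposition~\ref{prop:mgf}. Put $b=b(x)=\varepsilon x\,\omega(x)$ and
\[
f=1+\tanh(b)\tanh(ay)=\frac{\cosh(ay+b)}{\cosh(ay)\cosh b},\qquad\mu=f\pi .
\]
Then $e^{-2|b|}\le f\le2$. Since $\pi$ is even in $y$, the measure $\mu$ has mass one. Define
\[
j(x)=\rho(x)a(x)\tanh b(x),\qquad\Phi(x,y)=\zeta(2r)\int_x^\infty j(s)\,ds,\qquad J=(-\partial_y\Phi,\ \partial_x\Phi),
\]
and
\[
v=\nabla\log f+J/\mu .
\]
The field $v$ is smooth, and
\begin{equation}\label{eq:flux}
\mu(-\nabla V+v)-\nabla\mu=\mu\,(v-\nabla\log f)=J,\qquad\nabla\cdot J=0 .
\end{equation}

\begin{lemma}\label{lem:v}
We have $|v(x,y)|\lesssim\varepsilon\,\omega(x)$ on $\R^2$.
\end{lemma}

\begin{proof}
Write $s=ay$. Then
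\[
\partial_x\log f=b'\bigl(\tanh(s+b)-\tanh b\bigr)+\frac{a'}a\,s\bigl(\tanh(s+b)-\tanh s\bigr).
\]
We have $|s|\,|\tanh(s+b)-\tanh s|\le4|b|$. This is clear if $|s|\le2|b|$. Otherwise, the mean value theorem bounds the left-hand side by $|b||s|/\cosh^2(s/2)\le4|b|$. Since $|b'|\le2\varepsilon\omega$ and $|a'/a|\le(p-1)/\jp x$, we obtain $|\partial_x\log f|\lesssim\varepsilon\omega$ on all of $\R^2$.

On $\{r\le\frac12\}$ we have $J=(0,-j)$, while \eqref{eq:ridge} gives $\mu\,\partial_y\log f=\pi\,\partial_yf=j$. Hence $v=(\partial_x\log f,0)$ in this region.

On $\{r\ge\frac12\}$ we have $\cosh^2(ay)\ge\frac14e^{\jp x^p}$. Moreover $|b|\le\varepsilon\jp x(1+\log\jp x)\le\varepsilon\jp x^2$. Since $p>1$, the factor $e^{2|b|-\jp x^p}$ decays faster than any power of $\jp x$, uniformly in $\varepsilon$. Thus
\[
|\partial_y\log f|=\frac{a\,|\tanh b|}{f\cosh^2(ay)}\le4\varepsilon\jp x^{p+1}e^{2|b|-\jp x^p}\lesssim\varepsilon .
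\]

It remains to bound $J/\mu$ on $\{\frac12\le r\le1\}$, since $J=0$ for $r\ge1$. We have $|j|\le\varepsilon\rho\jp x^{p+1}$. As $j$ is odd, $\int_x^\infty j=\int_{|x|}^\infty j$. For $s\ge|x|$ we have $\rho(s)\le\rho(x)$. For $s\ge10\jp x$, \eqref{eq:u} gives $u(s)-u(x)\ge s^p/2$, so $\rho(s)\le\rho(x)e^{-3s^p}$. Therefore
\[
\Bigl|\int_x^\infty j\Bigr|\lesssim\varepsilon\rho(x)\jp x^{p+2},\qquad\text{and hence}\qquad|J|\lesssim\varepsilon\rho(x)\jp x^{p+2}.
\]
In the same region, \eqref{eq:ridge} gives $\mu\ge\frac14\rho(x)e^{\jp x^p-2|b|}$. So $|J|/\mu\lesssim\varepsilon$.
\end{proof}

\subsection*{The flat strips}

Let $x_n=4^n$, and put
\[
h_n=\min_{[x_n,2x_n]}\frac ba\asymp\varepsilon\,\omega(x_n)\,x_n^{2-p},\qquad A_n=[x_n,2x_n]\times[-h_n,0].
\]
For large $n$ we have $h_n\le x_n$, so $A_n\subset\{r\le1\}$. On $A_n$, the function $\rho$ is constant and $-b\le ay\le0$. Hence
\[
\mu=\rho(x_n)\,\frac{\cosh(ay)\cosh(ay+b)}{\cosh b}=\frac{\rho(x_n)}2\left(1+\frac{\cosh(2ay+b)}{\cosh b}\right)\in\Bigl[\frac{\rho(x_n)}2,\ \rho(x_n)\Bigr].
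\]
In particular $\mu(A_n)\le x_n^2\rho(x_n)\le e^{-x_n^p}$ for large $n$. Use as a test function the first Dirichlet eigenfunction of the Euclidean Laplacian on $A_n$, extended by zero. This gives
\begin{equation}\label{eq:strip}
\Lambda_\mu\bigl(e^{-x_n^p}\bigr)\lesssim h_n^{-2}\lesssim\frac{x_n^{2p-4}}{\varepsilon^2\omega(x_n)^2}\qquad\text{for all large }n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $\omega=1$. By Lemma~\ref{lem:order}, $\pi$ has order $\alpha$, and it does not depend on $\varepsilon$. By Lemma~\ref{lem:v}, $|v|\le C\varepsilon$. By \eqref{eq:flux} and \ref{f1}--\ref{f2}, $\mu$ is the stationary law.

Given a small $m$, let $n$ be the least integer with $x_n^p\ge\log(1/m)$. Then $x_n^p\asymp\log(1/m)$. Since $\Lambda_\mu$ is nonincreasing and $(2p-4)/p=2\alpha-2$, the bound \eqref{eq:strip} gives \eqref{eq:upper}. Running the construction with $\varepsilon/C$ in place of $\varepsilon$ ensures $|v|\le\varepsilon$.

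If $\alpha<3/2$, then \eqref{eq:upper} shows that $\mu$ does not have order $1$. If $\alpha<1$, it shows that $\mu$ does not have order $0$. Lemma~\ref{lem:dict} gives the last two claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
Take $p=2$ and $\omega=1+\log\jp x$. The measure $\pi$ has Gaussian tails, and $|v|\lesssim\varepsilon(1+\log\jp x)$. So for every $\beta$, the integral $\int e^{\beta|v|^2}d\pi$ is finite and tends to $1$ as $\varepsilon\to0$, by dominated convergence.

Let $X$ be the exact dynamics started from $\pi$. By Jensen's inequality,
\[
\E\exp\Bigl(\tfrac14\int_0^t|v(X_s)|^2ds\Bigr)\le\int e^{t|v|^2/4}\,d\pi<\infty .
\]
Thus Novikov's condition holds for almost every starting point. As in \ref{f1}, the process \eqref{eq:sde} does not explode. By \eqref{eq:flux} and \ref{f2}, its unique stationary law is $\mu$. The right-hand side of \eqref{eq:strip} tends to $0$, so $\Lambda_\mu(\frac12)=0$. By Lemma~\ref{lem:dict}, $\mu$ satisfies no Poincar\'e inequality.
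\end{proof}

\section{Proof of Theorem~\ref{thm:hyper}}\label{app:hyper}

Here $\alpha=1$, and we write $\Gamma=1+M^2/\kappa$ and $f=d\mu/d\pi$. By Lemmas~\ref{lem:dict} and~\ref{lem:apriori}, after rescaling, $\int(f^2+f^{-3})\,d\pi\le e^{C\Gamma}$. By density, it suffices to prove the norm estimates below for bounded continuous $g$.

\subsection*{Comparison over a fixed time}

Let $P^0_t$ be the semigroup of the exact dynamics $X$, and put $t_0=2/\kappa$. By Girsanov's theorem, $P_tg(x)=\E_x[g(X_t)R_t]$, where
\[
R_t=\exp\Bigl(\tfrac1{\sqrt2}\int_0^tv(X_s)\cdot dB_s-\tfrac14\int_0^t|v(X_s)|^2ds\Bigr),\qquad\E_xR_t^5\le e^{5M^2t}.
\]
H\"older's inequality gives $|P_{t_0}g|\le e^{M^2t_0}\bigl(P^0_{t_0}|g|^{5/4}\bigr)^{4/5}$. By Gross' theorem \cite{gross}, $\LSI(\kappa)$ implies that $P^0_t$ is a contraction from $L^{q_1}(\pi)$ to $L^{q_2}(\pi)$ whenever $q_2-1\le e^{2\kappa t}(q_1-1)$. Since $e^4>27$, this applies at time $t_0$ with $q_1=6/5$ and $q_2=32/5$. Hence
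\[
\|P_{t_0}g\|_{L^8(\pi)}\le e^{2M^2/\kappa}\|g\|_{L^{3/2}(\pi)} .
\]
H\"older's inequality also gives, for any function $h$,
\[
\|h\|_{L^4(\mu)}\le\Bigl(\int f^2d\pi\Bigr)^{1/8}\|h\|_{L^8(\pi)},\qquad
\|h\|_{L^{3/2}(\pi)}\le\Bigl(\int f^{-3}d\pi\Bigr)^{1/6}\|h\|_{L^2(\mu)} .
\]
Combining these bounds, we obtain
\begin{equation}\label{eq:hyperbounded}
\|P_{t_0}g\|_{L^4(\mu)}\le e^{C\Gamma}\|g\|_{L^2(\mu)} .
\end{equation}

\subsection*{Hypercontractivity}

Start \eqref{eq:sde} from $\mu$. It\^o's formula for the bounded martingale $s\mapsto P_{t-s}g(Z_s)$ gives
\[
\Var_\mu(P_tg)=\Var_\mu(g)-2\int_0^t\!\int|\nabla P_sg|^2\,d\mu\,ds .
\]
By Theorem~\ref{thm:main}(i), $\Var_\mu(P_tg)\le e^{-2\gamma t}\Var_\mu(g)$ with $\gamma=\kappa e^{-C\Gamma}$.

Put $\bar g=\int g\,d\mu$, $\sigma^2=\Var_\mu(g)$ and $F=P_Tg-\bar g$. If the constant in the definition of $T$ is large enough, \eqref{eq:hyperbounded} gives
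\[
\|F\|_{L^4(\mu)}\le e^{C\Gamma}e^{-\gamma(T-t_0)}\sigma\le\sigma/2 .
\]
Since $\int F\,d\mu=0$ and $4\bar gF^3\le2\bar g^2F^2+2F^4$, we have
\[
\int(P_Tg)^4\,d\mu\le\bar g^4+8\bar g^2\int F^2d\mu+3\int F^4d\mu\le(\bar g^2+\sigma^2)^2=\|g\|_{L^2(\mu)}^4 .
\]

\subsection*{Decay of relative entropy}

Let $\varphi$ be bounded and measurable. We use, in turn, Jensen's inequality, the variational formula for relative entropy, and hypercontractivity:
\begin{align*}
2\int P_T\varphi\,d\nu\le\int\log\bigl(P_Te^{\varphi/2}\bigr)^4\,d\nu
&\le\kl\nu\mu+\log\int\bigl(P_Te^{\varphi/2}\bigr)^4d\mu\\
&\le\kl\nu\mu+2\log\int e^\varphi\,d\mu .
\end{align*}
Thus $\int\varphi\,d(\nu P_T)-\log\int e^\varphi d\mu\le\frac12\kl\nu\mu$. Taking the supremum over $\varphi$ gives $\kl{\nu P_T}\mu\le\frac12\kl\nu\mu$. We iterate this bound $\lfloor t/T\rfloor$ times and apply the data-processing inequality on the remaining time interval. This proves the theorem. \qed

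\end{document}
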